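# On-policy Monte Carlo control can fail with two states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo control scores each action by the average return that followed its first use in past episodes. In the on-policy form, the learner takes an action with the highest score, except that with probability $\varepsilon$ it takes a random one. We show that this textbook algorithm need not converge to the best $\varepsilon$-soft policy. For all $\varepsilon,\eta\in(0,1)$ there is a win-lose task with two states in which that policy wins with probability at least $1-\eta$. Yet from any initial scores, with probability at least $1-\eta$, the algorithm wins at most a fraction $\eta$ of its episodes in the long run. With a discount factor $\gamma$, the algorithm converges when $\gamma(1-\varepsilon)/(1-\gamma)<1$, and can fail when this quantity is at least 40. In one discounted task it fails, with positive probability, under every schedule that lowers the exploration rate to zero.

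## 1. Introduction

Tabular reinforcement learning scores actions in two ways. Temporal-difference methods move the score of an action toward the scores of the actions that follow it. Monte Carlo methods average the returns that were actually received. For one-step methods of the first kind, convergence has long been settled (Watkins and Dayan, 1992; Singh et al., 2000). The second kind is harder to analyze, because an average pools returns that were earned under different policies.

Sutton and Barto (2018) begin their treatment of Monte Carlo control with two algorithms. In *exploring starts* (their Section 5.3), each episode opens with a randomly drawn state-action pair. They single out its convergence as a fundamental open question. In *on-policy control* (their Section 5.4), the learner has no say in how an episode opens, and explores by playing $\varepsilon$-greedily. They show that this finds the best $\varepsilon$-soft policy if every policy is evaluated exactly. Their argument does not cover the algorithm itself, which changes policy after each episode.

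The known convergence theorems restrict either the updates or the task. Tsitsiklis (2002) and Liu (2021) update only the opening of an episode and require uniform updates, a condition relaxed by Oliviers and Vinnicombe (2026b). Jehiel and Samet (2005) treat $\varepsilon$-greedy play with sample averages on game trees. Wang et al. (2022) treat exploring starts when optimal play never revisits a state. Delattre and Fournier (2025) allow any transition structure, but need a discount factor below $1/2$.

The known counterexamples concern exploring starts. Bertsekas and Tsitsiklis (1996, Example 5.12) give a two-state task in which the updates cycle when their frequencies are chosen suitably. The closest work to ours is Oliviers and Vinnicombe (2026a). They exhibit stable suboptimal solutions of exploring starts with sample averages, including a 13-state example for the first-visit version. In such examples the distribution of the opening pair is part of the construction. On-policy control offers no such freedom, since the learner's own rule chooses every action. To our knowledge its convergence has remained open.

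We answer the question in the negative, for every exploration rate.

> There is a task with two states in which the best $\varepsilon$-soft policy nearly always wins. Whatever its initial scores, with probability close to 1, on-policy first-visit Monte Carlo control loses nearly all of its episodes in the long run.

As in the example of Bertsekas and Tsitsiklis, the learner can either stay where it is or go to the other state. Going is better than staying under every $\varepsilon$-soft policy. But there are many ways to stay, and a given one is more likely to be tried in an episode that is played well. Pooling over policies then reverses the comparison, as in Simpson's paradox.

The main point of the construction is that this reversal occurs for *every* mixture of the optimal policy, at a prescribed frequency, with the other policies. The frequency of optimal play therefore cannot cross the prescribed level. This spares us from having to follow the learning dynamics.

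Our other results concern discounting and decreasing exploration.

> Let the exploration rate tend to $\varepsilon\ge 0$, and let every pair be tried infinitely often. The algorithm converges in every task if $\gamma(1-\varepsilon)/(1-\gamma)<1$. If this quantity is at least 40, there is a two-state task in which it fails with positive probability, whatever the schedule.

The positive half is a simple extension of the bound of Delattre and Fournier. We include it to show that the negative half is tight up to the constant.

Our examples use many actions, and they rely on counting each pair at most once in an episode. We make no claim about the every-visit algorithm.

## 2. Preliminaries

### 2.1. Tasks and policies

A *task* is a Markov decision process with finitely many states, an initial state $s_0$, and $k_s<\infty$ actions at each state $s$. An action yields a bounded reward, and either leads to a state or ends the episode. The end of the episode is not counted as a state. The *return* from a step is the sum of the rewards from that step on, discounted by $\gamma\in[0,1]$.

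A task is *episodic* if episodes end almost surely under every stationary policy that gives all actions positive probability. It is *strongly episodic* if they end almost surely under every policy. In a *win-lose task*, $\gamma=1$ and the only reward is a final 1 (win) or 0 (loss).

A *selector* $\pi$ assigns an action to each state. Playing $\pi$ *at rate* $\varepsilon$ means that at each step the learner takes $\pi(s)$ with probability $1-\varepsilon$. Otherwise it *explores*, by drawing one of the $k_s$ actions uniformly. We write $V^{\pi,\varepsilon}$ and $Q^{\pi,\varepsilon}$ for the state and action values of this policy.

A policy is *$\varepsilon$-soft* if each action at $s$ has probability at least $\varepsilon/k_s$. The optimal values among such policies are denoted by $V^{*,\varepsilon}$ and $Q^{*,\varepsilon}$. They are attained by playing some selector at rate $\varepsilon$, and they satisfy

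$$V^{*,\varepsilon}(s)=(1-\varepsilon)\max_a Q^{*,\varepsilon}(s,a)+\frac{\varepsilon}{k_s}\sum_a Q^{*,\varepsilon}(s,a). \tag{1}$$

See Sutton and Barto (2018, Section 5.4).

### 2.2. Monte Carlo control

The learner starts with an arbitrary table $Q_0$, indexed by state-action pairs, and a schedule of rates $\varepsilon_n\in(0,1)$.

**The greedy rule.** *Episode $n$ starts at $s_0$. The learner plays, at rate $\varepsilon_n$, a selector $\pi_n$ such that $\pi_n(s)$ maximizes $Q_{n-1}(s,\cdot)$ for every $s$. Ties are broken by any rule, which may be random and may depend on the past.*

**The first-visit averaging rule.** *Each of the first $n$ episodes in which $(s,a)$ was used supplies one number, the return from its first use in that episode. The score $Q_n(s,a)$ is the average of these numbers. If there are none, it is $Q_0(s,a)$.*

**Definition 1.** *Monte Carlo control* is the process generated by these two rules.

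With a constant schedule this is the algorithm of Sutton and Barto (2018, Section 5.4), started from an $\varepsilon$-greedy policy.

## 3. Main results

### 3.1. Win-lose tasks

**Theorem 1.** *For all $\varepsilon,\eta\in(0,1)$ there is a strongly episodic win-lose task with two states, such that $V^{*,\varepsilon}(s_0)\ge 1-\eta$ and the following holds. For every initial table and tie-breaking rule, Monte Carlo control at the constant rate $\varepsilon$ satisfies, with probability at least $1-\eta$,*

$$\limsup_{n\to\infty}\frac{\text{number of wins in the first } n \text{ episodes}}{n}\le\eta .$$

The task is the following one, with $\delta=\eta/4$ and $K$ large.

**Example 1.** The states are $A=s_0$ and $B$, with $k_A=K$ and $k_B=K^2$ actions. At each state one action is *go*, and all the others are *stays*.

- A stay loses with probability $\delta/K^2$, and otherwise leaves the state unchanged.
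- Go at $A$ leads to $B$.
- Go at $B$ wins with probability $\sigma=\varepsilon/((1-\varepsilon)K^2)$, and otherwise leads to $A$.

A stay only adds a risk of losing. Thus a single step of exact policy iteration, from any $\varepsilon$-soft policy, finds the optimum.

A selector has one of four *types*: gg, sg, gs or ss. The first letter says whether it goes or stays at $A$, and the second does the same for $B$. As $K\to\infty$, the winning probability tends to $W=1/(1+2\delta)$ for type gg, and to 0 for the other types. Table 1 shows the limiting probability that an action is used in an episode. In this example $u=1/(2+2\delta)$ and $w=\varepsilon/(\varepsilon+\delta)$.

| Type | Go at $A$ | A typical stay at $A$ | Go at $B$ | A typical stay at $B$ |
|---|---|---|---|---|
| gg | $1$ | $1$ | $1$ | $u$ |
| sg | $1$ | $1$ | $1$ | $0$ |
| gs | $1$ | $0$ | $w$ | $w$ |
| ss | $1$ | $1/(2-w)$ | $w$ | $w$ |

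*Table 1. Limiting probabilities of use.*

Suppose that a fraction $\alpha\in(0,1)$ of past episodes had type gg. These supply almost all the wins. If a positive fraction had type gs or ss, then a typical stay at $A$ was present at the wins but missed some of the losses. It therefore outscores go at $A$. If instead all the other episodes had type sg, then a typical stay at $B$ scores $W$, while go at $B$ scores $\alpha W$. In neither case can the next episode have type gg.

### 3.2. Discounting and decreasing exploration

For $\gamma<1$ and $\varepsilon\in[0,1)$, let

$$\kappa=\frac{\gamma(1-\varepsilon)}{1-\gamma}.$$

**Theorem 2.** *If $\kappa\ge 40$, there is an episodic task with two states and discount factor $\gamma$ that has the following property. For every schedule $\varepsilon_n\to\varepsilon$, every initial table and every tie-breaking rule, with positive probability*

$$\liminf_{n\to\infty}\frac1n\,\#\Big\{i\le n:\ V^{\pi_i,\varepsilon_i}(s_0)\le \tfrac1{30}V^{*,\varepsilon_i}(s_0)\Big\}\ge\frac12 , \tag{2}$$

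*where $V^{*,\varepsilon_i}(s_0)\ge 39$ for large $i$. If $\sum_n\varepsilon_n=\infty$, then with positive probability (2) holds and every pair is used infinitely often. If $\varepsilon>0$, the task can be taken to be strongly episodic.*

The theorem applies, for instance, to $\varepsilon=0.1$ and $\gamma=0.98$. The case $\varepsilon=0$ shows that being greedy in the limit with infinite exploration is not enough for Monte Carlo control. Singh et al. (2000) show that it is enough for one-step Sarsa.

**Example 2.** The states and the numbers of actions are those of Example 1. At each state one action is *go*, one is *quit*, and the others are *stays*.

- Go pays 1 and leads to the other state.
- A stay pays 0 and leaves the state unchanged.
- Quit at $s$ pays $-1/(1-\gamma)$. It ends the episode with probability $k_s/K^2$, and otherwise leaves the state unchanged.

Selectors that do not choose quit have the same four types as before. Table 1 holds with $u=1/3$ and $w=1/2$. Under these selectors only exploration ends an episode, so episodes lengthen as the rate falls. This is why one task serves for all schedules. It is also why the task is not strongly episodic when $\varepsilon=0$.

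Some lower bound on $\kappa$ is needed in Theorem 2.

**Theorem 3.** *Let $\kappa<1$ and $\varepsilon_n\to\varepsilon$. In every episodic task, almost surely on the event that every pair is used infinitely often, $Q_n\to Q^{*,\varepsilon}$ and $V^{\pi_n,\varepsilon}=V^{*,\varepsilon}$ for all large $n$.*

## 4. Proofs

### 4.1. Pooled statistics

We treat the two examples together. The rate in use is denoted by $e$. In Example 1, $e=\varepsilon$ and limits are taken as $K\to\infty$. In Example 2, limits are taken jointly as $K\to\infty$ and $e\to\varepsilon$, with $e\in(0,1)$.

Consider the four *classes* of actions that head the columns of Table 1. For a class $C$ and an episode, let $X(C)$ be the fraction of the actions of $C$ that are used. Let $Y(C)$ be the sum of their first-visit returns, divided by $|C|$. These numbers form a vector $Z=(X,Y)\in\mathbb R^8$. By symmetry among the stays, the expectation of $Z$ depends on the selector only through its type.

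**Claim 1.** *For each type $\tau$, the expectation of $Z$ tends to a vector $z_\tau=(x_\tau,y_\tau)$. Here $x_\tau$ is the row of $\tau$ in Table 1, and $y_\tau(C)=x_\tau(C)Q_\tau(C)$, where the numbers $Q_\tau(C)$ are as follows.*

*(a) In Example 1, $Q_\tau(C)=W$ for $\tau=\mathrm{gg}$, and $Q_\tau(C)=0$ otherwise. The winning probability has the same limits.*

*(b) In Example 2, $Q_{\mathrm{gg}}$ is $1+\kappa$ for go and $\kappa$ for the stays. For the other types, $Q_\tau\ge0$ for the stays and $1\le Q_\tau\le2$ for go, with $Q_\tau=1$ for go at $s$ if the type stays at the other state. The value of $A$ tends to $(1-\varepsilon)/(1-\gamma)$ for type gg, and to at most 1 for the other types.*

**Proof.** Let $m_s$ be the probability of go in a step at $s$. Let $d_s$ be the probability that this step ends the episode through another action, and put $\ell_s=d_s/m_s$. A sojourn at $s$ ends with go with probability $1/(1+\ell_s)$. Hence go at $A$ and go at $B$ are used with probabilities

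$$\frac1{1+\ell_A}\qquad\text{and}\qquad\frac1{(1+\ell_A)(1+\ell_B)}. \tag{3}$$

Fix a stay $a\ne\pi(s)$ at $s$, and put $h_s=e/(k_sm_s)$. Define $\ell'_s$ like $\ell_s$, but omit the endings caused by $a$. In a sojourn at $s$, consider the events "go is taken", "$a$ is taken" and "another action ends the episode". The probabilities of occurring first are in the proportion $1:h_s:\ell'_s$.

Put $\sigma=0$ in Example 2. After go at $s$, the process returns to $s$ with probability $(1-\sigma)/(1+\ell_{s'})$, where $s'$ is the other state. So the probability $P$ of using $a$, starting from $s$, satisfies

$$(1+h_s+\ell'_s)P=h_s+\frac{1-\sigma}{1+\ell_{s'}}\,P .$$

In an episode that starts at $A$, the probability of using $a$ is therefore, for $s=A$ and $s=B$ respectively,

$$\frac{h_A}{h_A+\ell'_A+\frac{\ell_B+\sigma}{1+\ell_B}}\qquad\text{and}\qquad\frac1{1+\ell_A}\cdot\frac{h_B}{h_B+\ell'_B+\frac{\ell_A+\sigma}{1+\ell_A}}. \tag{4}$$

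Let $\theta=e/(1-e)$. Put $\beta=\delta/\varepsilon$ in Example 1, and $\beta=\delta=1$ in Example 2. In both cases $w=1/(1+\beta)$. Writing $\sim$ when a ratio tends to 1, we have $\ell'_s\sim\ell_s$ and

$$\begin{aligned}
h_s&\sim\theta/k_s, & \ell_s&\sim\theta\delta/K^2 &&\text{if the selector goes at } s,\\
h_s&=1, & \ell_s&\sim\beta k_s/K^2 &&\text{if the selector stays at } s.
\end{aligned}$$

Also, $\sigma=\theta/K^2$ in Example 1. Substitution in (3) and (4) gives Table 1. At most one stay in a class is the selected action, and its share of the class tends to zero. This proves the assertion about $X$.

All the actions of a class have the same action value. By the Markov property at the first use, the expectation of $Y(C)$ is that of $X(C)$ times this value. It remains to find the limits of the values.

In Example 1,

$$V(A)=\frac{\sigma}{(1+\ell_A)(1+\ell_B)-1+\sigma},\qquad V(B)=(1+\ell_A)V(A).$$

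Both tend to $W$ for type gg, and to 0 otherwise. Each action value is within $O(K^{-2})$ of one of them. This gives (a).

In Example 2, discounted values are continuous in the transition probabilities and expected rewards of the two-state chain. In the limiting chain, quit is never taken. A state at which the selector stays is never left, and has value 0. At a state where it goes, go has probability $1-\varepsilon$.

For type gg, both states therefore have value $(1-\varepsilon)/(1-\gamma)$. For any other type, the limiting chain takes go at most once, so both values lie in $[0,1]$. Finally, the value of go at $s$ is $1+\gamma V(s')$, and that of a stay is $\gamma V(s)$. This gives (b). ∎

### 4.2. The barrier

For $z=(x,y)\in\mathbb R^8$, write $r(C)=y(C)/x(C)$. Let $U$ be the open set of vectors $z$ for which all four numbers $x(C)$ are positive and

$$r(\text{stays at } s)>r(\text{go at } s)\quad\text{for at least one state } s.$$

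In Example 1, fix any $\alpha\in(0,1)$. In Example 2, assume $\kappa\ge40$ and let $\alpha=1/2$.

**Claim 2.** *If $\nu$ is a probability distribution on the types with $\nu_{\mathrm{gg}}=\alpha$, then $\sum_\tau\nu_\tau z_\tau\in U$.*

**Proof.** Each $x(C)$ is at least $\alpha u>0$. Let $p=\nu_{\mathrm{sg}}$ and $q=\nu_{\mathrm{gs}}+\nu_{\mathrm{ss}}$.

Consider Example 1. If $q>0$, both classes at $A$ have $y=\alpha W$. Go has $x=1$, and the stays have $x<1$ because $w<1$. So the stays have the larger ratio. If $q=0$, the ratio at $B$ is $W$ for the stays and $\alpha W$ for go.

Consider Example 2, where $p+q=1/2$. Claim 1 gives

$$r(\text{go at }A)\le1+\frac\kappa2+p,\qquad r(\text{stays at }A)\ge\frac{\kappa/2}{1-q/3},$$

$$r(\text{go at }B)\le\frac{\kappa+2}{2-q},\qquad r(\text{stays at }B)\ge\frac{\kappa}{1+3q}.$$

If $q\ge1/5$, the stays at $A$ lead by at least $\kappa/28-13/10>0$. If $q\le1/5$, the stays at $B$ lead by at least $5\kappa/8-5(\kappa+2)/9>0$. ∎

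Distances below are in the maximum norm. The vectors in Claim 2 form a compact subset of $U$. Fix $\rho\in(0,1/4)$ such that every vector within $3\rho$ of this subset lies in $U$. Let $R\ge1$ bound the absolute value of all returns. Neither $\rho$ nor $R$ depends on $K$.

Let $Z_i$ be the vector $Z$ of episode $i$. Let $\mu_i$ be its conditional expectation, given the past and the policy played in that episode. Call episode $i$ *regular* if the selector played has a type $\tau$ and $\|\mu_i-z_\tau\|\le\rho$. Let $T_n$ be the number of episodes of type gg among the first $n$.

Let $E_N$ be the event that $\|\sum_{i\le n}(Z_i-\mu_i)\|\le\rho n$ for all $n\ge N$. The Azuma–Hoeffding inequality, applied to each of the eight coordinates, gives

$$\Pr(E_N)\ge1-16\sum_{n\ge N}\exp\!\big(-\rho^2n/(8R^2)\big). \tag{5}$$

This bound is independent of $K$, and tends to 1 as $N\to\infty$.

**Claim 3.** *Let $n\ge N\ge2R/\rho$. Suppose that $E_N$ occurs, that the first $n$ episodes are regular, and that episode $n+1$ follows the greedy rule. If $T_n\le\alpha n+1$, then $T_{n+1}\le\alpha(n+1)+1$.*

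**Proof.** This is immediate if $T_n\le\alpha n$. Otherwise, the empirical distribution of types gives gg a weight in $(\alpha,\alpha+1/n]$. Move the excess over $\alpha$ to another type, and call the result $\nu$. Then

$$\Big\|\frac1n\sum_{i\le n}Z_i-\sum_\tau\nu_\tau z_\tau\Big\|\le\rho+\rho+\frac{2R}n\le3\rho .$$

Hence the average of $Z_1,\dots,Z_n$ lies in $U$. For this average, the ratio of go at $s$ is $Q_n(s,\text{go})$. The ratio of the stays at $s$ is a weighted average of their scores, each weighted by the number of episodes in which the action was used. So at some state, some stay has a strictly higher score than go. Episode $n+1$ is then not of type gg, and $T_{n+1}=T_n$. ∎

### 4.3. Win-lose tasks

We still have to show that the process starts below the barrier. In the early episodes, some stay at $B$ has a perfect record by chance. This is an instance of maximization bias (Sutton and Barto, 2018, Section 6.7).

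**Claim 4.** *In Example 1, fix positive integers $N$ and $j$. Uniformly over initial tables and tie-breaking rules,*

$$\limsup_{K\to\infty}\Pr(T_N>j)\le W^j+(1-W)^j .$$

**Proof.** For each episode $i\le N$, draw in advance an infinite list of independent uniform actions at $B$. The successive explorations at $B$ in that episode take the successive entries of its list. Let $L_i$ be the number of entries consumed. Fix a positive integer $c$, and consider three events.

(i) *For every $i\le N$, $L_i\le cK^2$.* Each consumed entry ends the episode with conditional probability at least $\delta/(2K^2)$. So (i) fails with probability at most $N\exp(-c\delta/2)$.

(ii) *In every episode $i\le N$ of type gg, go at $B$ is used and $L_i\ge K$.* A step ends the episode with probability $O(K^{-2})$. With probability tending to 1, the first $\lfloor K^{3/2}\rfloor$ steps therefore agree with those of the chain in which endings are suppressed. In that chain, each block of two steps contains an exploration at $B$ with conditional probability at least $\varepsilon(1-\varepsilon)$. It contains go at $B$ with conditional probability at least $(1-\varepsilon)^2$. So the probability of (ii) tends to 1.

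(iii) *For every $i\le N$, the first $K$ entries of list $i$ include $N+2$ distinct actions that are absent from the first $cK^2$ entries of all the other lists.* The other lists make $c(N-1)K^2$ uniform draws from $K^2$ actions. The fraction of actions that they miss tends in probability to $\exp(-c(N-1))>0$. List $i$ is independent of them. So the probability of (iii) tends to 1.

Assume (i)–(iii), and let episode $i\le N$ have type gg. One of the $N+2$ actions in (iii) differs from go and from $\pi_1(B),\dots,\pi_N(B)$. This stay is used in episode $i$, and in no other of the first $N$ episodes. If episode $i$ is won, the stay has score 1 from then through episode $N$. If episode $i$ is lost, go at $B$ has score below 1 ever after.

Thus, once one episode of type gg has been won and another lost, no further episode up to $N$ has type gg. So $T_N>j$ implies that the first $j$ episodes of type gg have the same outcome. Each is won with the same conditional probability $W_K$, and $W_K\to W$. The probability of $j$ equal outcomes is at most $W_K^j+(1-W_K)^j$. Let $K\to\infty$, and then $c\to\infty$. ∎

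**Proof of Theorem 1.** Take Example 1 with $\delta=\eta/4$, and let $\alpha=\eta/2$. Then $W>1-\eta/2$. The task is strongly episodic, since any two consecutive steps include a stay or go at $B$.

Choose $j$ with $W^j+(1-W)^j\le\eta/4$. Next choose $N\ge\max(j/\alpha,\,2R/\rho)$ so that the bound in (5) is at least $1-\eta/2$. Finally, by Claims 1 and 4, choose $K$ so large that:

- every episode is regular;
- type gg wins with probability at least $1-\eta$, and each other type with probability at most $\eta/2$;
- $\Pr(T_N>j)\le\eta/2$ for every initial table and tie-breaking rule.

With probability at least $1-\eta$, the event $E_N$ occurs and $T_N\le j\le\alpha N$. By Claim 3 and induction, we then have $T_n\le\alpha n+1$ for all $n\ge N$. The conditional winning probabilities of the first $n$ episodes thus sum to at most $\eta n+1$. By the strong law for bounded martingale differences, the number of wins differs from this sum by $o(n)$ almost surely. ∎

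### 4.4. Discounting and decreasing exploration

**Proof of Theorem 2.** Take Example 2. By Claim 1 we can fix $K$, and the intersection $J$ of $(0,1)$ with a closed neighborhood of $\varepsilon$, so that the following hold at all rates in $J$:

- for each type $\tau$, the expectation of $Z$ is within $\rho/2$ of $z_\tau$;
- the value of $A$ is at least $39.5$ for type gg, and at most $1.2$ for the other types.

If $\varepsilon>0$, take $J$ compact, and let every step end the episode with an additional probability $\zeta>0$. The task is then strongly episodic. By continuity, for small $\zeta$ these bounds still hold with $\rho$, $39$ and $1.3$ in their place. We use only the weaker bounds. Since $1.3=39/30$, inequality (2) holds whenever all but finitely many episodes have a type and type gg has upper frequency at most $1/2$.

Consider first a modified process. It computes tables and selectors as usual. But in the first $N$ episodes it ignores its selectors, and plays a fixed selector of type ss at a fixed rate in $J$. Thus $T_N=0$.

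Let $F_N$ be the event that $E_N$ occurs and both quit actions are used in the first $N$ episodes. Its probability tends to 1. Fix $N\ge2R/\rho$ such that $\Pr(F_N)>0$ and $\varepsilon_n\in J$ for all $n>N$.

We show by induction that on $F_N$, for every $n\ge N$, the first $n$ episodes are regular and $T_n\le n/2+1$. This is true for $n=N$. Assume it for $n$. Every return that starts with quit is at most

$$-\frac1{1-\gamma}+\frac\gamma{1-\gamma}=-1,$$

so both quit actions have negative scores. By Claim 1, $y_\tau\ge1/2$ for go at either state and every type. Hence the average of $Y$ for go over the first $n$ episodes is at least $1/2-2\rho>0$, and go has a positive score at both states. The selector $\pi_{n+1}$ therefore does not choose quit, and episode $n+1$ is regular. Claim 3 completes the induction. So (2) holds on $F_N$.

In a regular episode, each state is reached with probability bounded away from zero. Thus for $n>N$ each pair is used with conditional probability at least a constant times $\varepsilon_n$. If $\sum_n\varepsilon_n=\infty$, the conditional Borel–Cantelli lemma shows that almost surely on $F_N$ every pair is used infinitely often.

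We return to the unmodified process. There are countably many finite trajectories. Each one that is possible under one positive rate and selector is possible under all of them. After episode $N$ the two processes follow the same rules. Hence the law of the modified process is absolutely continuous with respect to that of Monte Carlo control. The events in the theorem do not depend on the policies played in the first $N$ episodes, so they have positive probability for Monte Carlo control as well. ∎

**Proof of Theorem 3.** We drop the superscript $\varepsilon$. Fix a pair $(s,a)$. When it is first used in episode $i$, the return has conditional mean $Q^{\pi_i,\varepsilon_i}(s,a)$. Along the episodes in which the pair is used, the returns minus these means are bounded martingale differences. Their average therefore tends to zero almost surely on the event that there are infinitely many such episodes. Also, $Q^{\pi,\varepsilon_i}\to Q^\pi$ for every selector $\pi$, because $\gamma<1$.

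Fix a realization in which every pair is used infinitely often and all these averages tend to zero. Let $\Pi$ be the set of selectors that occur infinitely often, and let

$$L=\max_{\pi\in\Pi}\max_s\big(V^*(s)-V^\pi(s)\big).$$

For $\pi\in\Pi$ we have $Q^*-\gamma L\le Q^\pi\le Q^*$. All but finitely many episodes use a selector in $\Pi$. So every limit point of $Q_n(s,a)$ lies in $[Q^*(s,a)-\gamma L,\;Q^*(s,a)]$.

Each $\pi\in\Pi$ is greedy for infinitely many of the tables $Q_n$. It follows that

$$Q^*(s,\pi(s))\ge\max_aQ^*(s,a)-\gamma L\quad\text{for every } s.$$

By (1), and since $Q^*-Q^\pi\le\gamma L$,

$$V^*(s)-V^\pi(s)\le(1-\varepsilon)\Big(\max_aQ^*(s,a)-Q^*(s,\pi(s))\Big)+\gamma L\le\gamma(2-\varepsilon)L .$$

The condition $\kappa<1$ is equivalent to $\gamma(2-\varepsilon)<1$. Hence $L=0$, which gives both conclusions. ∎
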